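# What Communication Is Worth in Off-Policy Distributed Reinforcement Learning: A Staircase Law for Random Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cooperative agents that share states and rewards, see only their own actions, and learn from a uniformly exploring training sequence. In deterministic environments they need no communication. We determine what communication is worth in large random stochastic environments. The sets of states and rewards are fixed and finite, and transition laws are drawn independently from known priors, each finitely supported or with a continuous positive density on a convex set.

Let the team have $N$ joint actions, and let one half send the other a message of $N^\gamma$ bits. As $N\to\infty$, and given enough data, the best expected value is a step function of $\gamma$ whose only possible jumps are at $1/4,\ 1/3,\ 3/8,\ldots$. Inside the $\ell$-th step it is exactly the value of choosing joint actions by the outcomes of $\ell$ trials. For the first step we prove the same for conversations of arbitrarily many rounds. The upper bounds allow unlimited data, memory and computation. The method also gives a square-root communication lower bound for interactive independence testing with any number of samples.

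## 1. Introduction

An independent learner is a member of a team that observes the state, the common reward and its own action, but not the actions of its teammates (Claus & Boutilier, 1998). Lauer and Riedmiller (2000) proved that this costs nothing in a deterministic environment. Each agent evaluates its actions optimistically and remembers what it did when the best result first occurred. Together the remembered actions form an optimal policy. No communication is needed, and the training sequence may be chosen by someone else.

They left stochastic environments open, because there a good result may be due either to the teammates or to chance. Later solutions let the agents organize their exploration so that joint actions are deliberately repeated. We keep the original setting of a given training sequence. How well can the team do, and how much communication does it take to do better?

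We answer this for uniform exploration and independently drawn transition laws, under the assumptions of Section 3. As an illustration, take a game with $N$ joint actions whose success probabilities are independent and uniform on $[0,1]$. After training, one half of the team sends a message to the other. For large $N$ the best expected success probability is:

| message of $N^\gamma$ bits | $\gamma<\frac14$ | $\frac14<\gamma<\frac13$ | $\frac13<\gamma<\frac38$ | $\cdots$ | $\gamma\to\frac12$ |
|---|---|---|---|---|---|
| best value | $2/3$ | $3/4$ | $4/5$ | $\cdots$ | $\to1$ |

The rule of Lauer and Riedmiller attains $2/3$ without any message. No conversation of $N^{\gamma}$ bits with $\gamma<1/4$ improves on it, even with unlimited training data.

Theorem 1 gives the corresponding values for multi-state problems and one-way messages. Theorem 2 proves the first threshold for arbitrary conversations. The higher thresholds are proved for one-way messages only.

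## 2. Related Work

Independent learners that control their exploration can approach optimal behaviour in stochastic environments (Brafman & Tennenholtz, 2003; Lauer & Riedmiller, 2004; Yongacoglu, Arslan & Yüksel, 2022; Jiang & Lu, 2023). Xu, Bi and Chang (2026) match the regret rate of central Q-learning by a prearranged protocol. Hysteretic Q-learning (Matignon, Laurent & Le Fort-Piat, 2007) instead softens the optimistic update. Our upper bounds cover every update rule applied to uniformly explored data.

The closest lower bounds come from communication complexity. Andoni, Malkin and Shekel Nosatzki (2019) consider two parties holding the two coordinates of samples from $\{1,\ldots,D\}^2$. With unlimited samples, testing independence takes about $\sqrt D$ bits of one-way communication. They conjecture that their protocol is also nearly optimal among two-way protocols. Göös and Jain (2022) and Yang and Zhang (2024) bound the cost of collision problems in a list whose entries are split between two parties. These results concern particular decision or search tasks. We need to show that *every* way of improving a policy reduces to finding collisions, and to identify the resulting value.

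We borrow several tools. The partition in Section 7 is a form of the density-restoring partition of Göös, Pitassi and Watson (2017). We analyse it with an inequality of Keller, Lifshitz and Marcus (2023). Fei, Minzer and Wang (2025) combined these two ideas for streaming lower bounds, and Section 8 follows their plan. The four-cell moves in Section 6 are the classical moves on tables with fixed margins (Diaconis & Sturmfels, 1998). The scheme in Section 5 uses the familiar birthday search for collisions.

## 3. Problem Description

Fix a finite state set $S$, a start state $s_0$ and a discount factor $\beta\in[0,1)$. Fix also a finite set $Y\subset[0,1]\times S$ of *outcomes* $y=(r,s')$, each consisting of a reward and a successor.

An even number $m$ of agents choose from an action set $A$. We divide them into two equal groups and put $N=|A|^m$ and $D=\sqrt N$. A joint action is then a pair $u=(x,z)\in\{1,\ldots,D\}^2$. For $m=2$ each group is one agent.

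**Environment.** A *cell* is a triple $c=(s,x,z)$. Its *type* $\theta(c)$ is the distribution on $Y$ produced by playing $(x,z)$ in $s$. Types are drawn independently, those of state $s$ from a prior $\nu_s$ that does not depend on $D$. Each prior satisfies one of two conditions:

- **(F)** It has finite support.
- **(C)** It is concentrated on a convex, relatively open subset $K_s$ of an affine space and has a continuous positive density there.

All Beta and Dirichlet priors satisfy (C). Write $p_s(y)=\int\tau(y)\,\nu_s(d\tau)$, and let $p_0$ be the smallest positive such number. Outcomes with $p_s(y)=0$ never occur in $s$ and are ignored there.

**Training.** In steps $t=1,\ldots,n$ a joint action $u_t=(x_t,z_t)$ is drawn uniformly and independently of the past. It produces $y_t\sim\theta(s_t,u_t)$. The state $s_t$ is chosen by any fixed, possibly randomized rule from the earlier states and outcomes. This includes single trajectories and episodes with restarts. Everyone sees the *history* $h=(s_t,y_t)_{t\le n}$. In addition, the first group sees $(x_t)$ and the second sees $(z_t)$.

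**Schemes.** In a *$b$-bit scheme* the groups exchange at most $b$ bits after training. Each then announces its part of a deterministic stationary policy $\pi$. The scheme is *one-way* if only the first group speaks. Communication inside a group is free, and the groups may use the priors and shared random bits. Independent learners are a special case of $b=0$.

Let $F((\tau_s)_{s\in S})$ be the expected discounted return from $s_0$ when outcomes in state $s$ are drawn from $\tau_s$. This function is continuous with values in $[0,1/(1-\beta)]$. The *value of a scheme* is

$$\mathsf E\,F\big((\theta(s,\pi(s)))_{s\in S}\big),$$

averaged over the environment, the training and the scheme's random bits.

All limits are for $D\to\infty$. Constants $C$ and $O(\cdot)$ may depend on $S$, $Y$, $\beta$, the priors and the integer $\ell$ below. They never depend on $D$, $n$, the training rule or the scheme.

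## 4. The Staircase: Basic Idea

Suppose all that is known about a cell is that $\ell$ trials produced the word $w=(w_1,\ldots,w_\ell)\in Y^\ell$. Its type then has the posterior

$$\nu_s^w(d\tau)\ \propto\ \tau(w_1)\cdots\tau(w_\ell)\,\nu_s(d\tau).$$

We consider only words for which the right side has positive mass. Choosing the most favourable word in every state gives

$$W_\ell=\max_{(w(s))_{s\in S},\ w(s)\in Y^\ell}\ \int F\ d\bigotimes_{s}\nu_s^{w(s)}. \tag{1}$$

Since $\nu_s^w$ is a mixture of the posteriors $\nu_s^{wy}$, allowing shorter words does not raise this maximum. In particular $W_1\le W_2\le\cdots$.

The limit of this sequence is the maximum of $F$ over the supports of the priors, which is the limiting value of an optimal policy. Indeed, for $\tau$ drawn from $\nu_s$, a long word drawn from $\tau$ has its posterior concentrated near $\tau$.

With large $n$ every cell is tried many times. The difficulty is that neither group knows *which* trials belong to the same cell. The following theorems say that communication is worth exactly the number of such trials that the groups can match up.

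**Theorem 1.** *In the model of Section 3, fix $\ell\ge1$.*

*(a) If $b=o(D^{\ell/(\ell+1)})$, every one-way $b$-bit scheme has value at most $W_\ell+o(1)$, uniformly in $n$.*

*(b) Suppose training visits every state at least $N$ times. If $b/(D^{(\ell-1)/\ell}\ln D)\to\infty$, some one-way $b$-bit scheme has value $W_\ell+o(1)$. For $\ell=1$ no communication is needed, even inside the groups.*

**Theorem 2.** *In the model of Section 3, if $b=o(\sqrt D/(\ln D)^{3/2})$, every $b$-bit scheme with any number of rounds has value at most $W_1+o(1)$, uniformly in $n$.*

Thus, whenever $W_2>W_1$, the communication needed to improve on independent learners by a constant is $N^{1/4}$ bits, up to logarithmic factors.

## 5. Attaining the Values

Fix words $w(s)$ that maximize (1). Each state is treated separately, using its first $N$ visits. Write $w=w(s)$.

For $\ell=1$, every agent adopts the action it took at the first visit with outcome $w_1$. This is the coordination device of Lauer and Riedmiller.

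For $\ell\ge2$, choose $k=o(D)$ with $k^\ell/D^{\ell-1}\to\infty$.

1. The first group adopts the action $x=1$.
2. It forms disjoint lists $I_1,\ldots,I_\ell$. The list $I_i$ consists of the first $k$ unused visits with $x_t=1$ and $y_t=w_i$. It sends their visit numbers.
3. The second group adopts a uniformly chosen action $z$ among those that it played in every list.

If a step is impossible, arbitrary actions are used. The message has $O(k\ln D)$ bits, so the next proposition proves Theorem 1(b).

**Proposition 1.** *If every state is visited at least $N$ times, the value of this scheme tends to $W_\ell$.*

**Proof.** The types selected in different states are independent, and $F$ is continuous. It therefore suffices to show that the type selected in $s$ converges in distribution to $\nu_s^w$.

For $\ell=1$, given $\theta$, the joint action $u$ is selected with probability proportional to $\theta(s,u)(w_1)$, apart from a failure of vanishing probability. The law of large numbers gives the claim.

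Let $\ell\ge2$. With probability tending to one there are $(p_s(y)+o(1))D$ visits with $x_t=1$ and outcome $y$, so the lists exist. Given $\theta$ and the lists, the listed actions $z_t$ are independent. For $t\in I_i$ their law is

$$q_i(z)=\frac{\theta(s,1,z)(w_i)}{\sum_{z'}\theta(s,1,z')(w_i)}=(1+o(1))\,\frac{\theta(s,1,z)(w_i)}{D\,p_s(w_i)}.$$

Here and below $o(1)$ is in probability over $\theta$. Let $X_z$ indicate that $z$ occurs in every list. Since $k=o(D)$, uniformly in $z$,

$$\mathsf E X_z=\prod_i\big(1-(1-q_i(z))^k\big)=(1+o(1))\,k^\ell\prod_i q_i(z).$$

Occurrences of two different actions in one list are negatively correlated, because $(1-q-q')^k\le(1-q)^k(1-q')^k$. The lists are independent, so the $X_z$ are pairwise negatively correlated as well.

For continuous $\psi$ with values in $[0,1]$, the sum $\sum_zX_z\,\psi(\theta(s,1,z))$ therefore has variance at most its mean. That mean is

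$$\frac{k^\ell}{D^{\ell-1}}\left(\int\psi(\tau)\prod_i\frac{\tau(w_i)}{p_s(w_i)}\,\nu_s(d\tau)+o(1)\right).$$

Divide the sum by its version for $\psi=1$. By Chebyshev's inequality the ratio tends in probability to $\int\psi\,d\nu_s^w$. This ratio is the average of $\psi$ over the candidates in step 3. ∎

**Example 1.** Call a problem episodic if no state can be visited twice before an absorbing state with reward zero is reached. Then $F$ is affine in each argument, and $W_\ell=V_\ell(s_0)$, where $V_\ell$ vanishes at the absorbing state and

$$V_\ell(s)=\max_{w\in Y^\ell}\ \sum_{y=(r,s')}\Big(\int\tau(y)\,\nu_s^w(d\tau)\Big)\big(r+\beta V_\ell(s')\big).$$

If $\nu_s$ is the Dirichlet law with parameters $\kappa p_s(y)$, this becomes

$$V_\ell(s)=\frac{\ell}{\ell+\kappa}\max_{y:\,p_s(y)>0}\big(r+\beta V_\ell(s')\big)+\frac{\kappa}{\ell+\kappa}\sum_y p_s(y)\big(r+\beta V_\ell(s')\big). \tag{2}$$

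The best attainable value thus mixes an optimistic backup with an averaging one, and the length of the message determines the weights. For the game in the introduction, $\kappa=2$ and $W_\ell=(\ell+1)/(\ell+2)$.

**Example 2.** In an episodic problem, give each cell an intended outcome drawn from $p_s$. The intended outcome occurs with probability $\lambda$, and otherwise a fresh outcome is drawn from $p_s$. For a central learner the maximum in (2) has weight $\lambda$. Bayes' rule shows that in $V_1$ it has weight $\lambda^2$: the noise acts once in training and once in execution. At $\lambda=1$ the environment is deterministic and nothing is lost.

## 6. What the Groups Learn by Themselves

With enough data, the first group learns all row sums of the arrays $\theta(s,\cdot,\cdot)$, and the second learns all column sums. Call the collection of these sums the *margins* $M$. Since $n$ is unbounded, we must show that even their exact values say little about any small set of cells.

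Let $R_t(x)$, $R'_t(z)$ and $\bar R_t$ be the row means, column means and overall mean of the matrix $\theta(s_t,\cdot,\cdot)(y_t)$. The law of $h$ depends on $\theta$ only through $M$. Given $\theta$ and $h$, the joint actions are independent with laws

$$\mu_t(x,z)=\alpha_t(x)\,\alpha'_t(z)\,L_t(x,z),\qquad L_t(x,z)=\frac{\theta(s_t,x,z)(y_t)\,\bar R_t}{R_t(x)R'_t(z)}. \tag{3}$$

The marginals $\alpha_t=R_t/(D\bar R_t)$ and $\alpha'_t=R'_t/(D\bar R_t)$ are functions of $(M,h)$. Put $\eta=C_0\sqrt{\ln D/D}$ for a sufficiently large constant $C_0$.

**Proposition 2.** *For large $D$ there is an event $\mathcal R$ of prior probability at least $1-D^{-2}$ with the following property. Attach a word $w_c$ to each cell $c=(s,x,z)$, with at most $k$ words nonempty, and put $\nu_c=\nu_s^{w_c}$. Let $\Pi$ be the law $\bigotimes_c\nu_c$ conditioned on the margins $M$. Let $\Gamma$ be a set of $j$ cells whose words have length at most $\ell$. Then, for almost every $M$ and every function $G\ge0$ of the types in $\Gamma$,*

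$$\int G\,d\Pi\ \ge\ (1-\varepsilon)\,\Pi(\mathcal R)\int G\ d\bigotimes_{c\in\Gamma}\nu_c,\qquad \varepsilon=Cj\ln D\Big(\eta+\frac{k+j\ln D}{D}\Big). \tag{4}$$

**Proof.** We construct moves that preserve $\Pi$ and nearly redraw the cells of $\Gamma$.

*1. Shifts.* Consider one state. Let $\phi$ be the density of its prior, or the mass function in case (F). In case (F) put $\phi_0=\phi$. In case (C) choose a nonzero Lipschitz function $0\le\phi_0\le\phi$ with compact support in $K_s$. Define

$$a_\delta(\sigma)=\frac{\min\{\phi_0(\sigma),\phi_0(\sigma+\delta)\}}{\phi(\sigma)},\qquad v(\delta)=\int a_\delta\,d\nu_s=v(-\delta).$$

In case (F), call a shift $\delta$ *allowed* if it is a difference of two support points. In case (C), call it allowed if it is parallel to $K_s$ and $|\delta|\le\delta_0$. For small fixed $\delta_0$, all allowed shifts satisfy $v(\delta)\ge v_0$ with a constant $v_0>0$.

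*2. Moves.* A move at $c=(s,x,z)\in\Gamma$ does nothing with probability $1/2$. Otherwise it draws $\tau'\sim\nu_c$ and a uniform pair $(x',z')$, and sets $\delta=\tau'-\theta(c)$. It proposes to add

$$+\delta,\ -\delta,\ -\delta,\ +\delta\quad\text{to the types at}\quad(x,z),\ (x,z'),\ (x',z),\ (x',z').$$

The proposal is rejected if $\delta$ is not allowed, if $x'=x$ or $z'=z$, or if one of the last three cells lies in $\Gamma$ or has a nonempty word. Otherwise it is accepted with probability

$$a_{-\delta}(\theta(s,x,z'))\ a_{-\delta}(\theta(s,x',z))\ a_\delta(\theta(s,x',z')). \tag{5}$$

For fixed $(x',z')$, the map $(\theta,\tau')\mapsto(\theta^{\rm new},\theta(c))$ is an affine involution, so it preserves Lebesgue or counting measure. The density of $(\theta,\tau')$ times (5) is invariant under this map, because $\phi(\sigma)a_\delta(\sigma)=\phi(\sigma+\delta)a_{-\delta}(\sigma+\delta)$. Hence the move preserves $\bigotimes_c\nu_c$. It leaves the margins unchanged, so it preserves $\Pi$ for almost every $M$.

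*3. The event $\mathcal R$.* For a cell $c$ and an allowed $\delta$, let $B(c,\delta)$ be the average of (5) over all $(x',z')$, counting zero when $x'=x$ or $z'=z$. Let $\mathcal R$ be the event that $|B(c,\delta)-v(\delta)^3|\le\eta$ for all $c$ and all allowed $\delta$.

The prior mean of $B(c,\delta)$ is $(1-1/D)^2v(\delta)^3$. A cell in the row or column of $c$ affects $B$ by at most $1/D$, and any other cell affects it by at most $1/D^2$. By the bounded differences inequality, a deviation of $\eta/2$ from the mean has probability at most $2e^{-\eta^2D/6}$.

In case (F) there are finitely many shifts. In case (C), $a_\delta(\sigma)$ is Lipschitz in $\delta$ uniformly in $\sigma$, so a $1/D$-net of polynomially many shifts suffices. A union bound gives $\Pr(\mathcal R)\ge1-D^{-2}$ when $C_0$ is large.

*4. An ideal chain.* Let $P_c$ be the chain on single types that waits with probability $1/2$ and otherwise proposes $\tau'\sim\nu_c$. It accepts allowed shifts with probability $v(\delta)^3$ and rejects all others. This chain is reversible for $\nu_c$.

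There are constants $i_0$ and $c_0>0$ such that $P_c^{i_0}(\tau,\cdot)\ge c_0\nu_c$ for all $\tau$. In case (F) take $i_0=1$. In case (C), $\nu_c$ has positive density on $K_s$. By compactness, all balls of radius $\delta_0/4$ centred in $K_s$ have mass bounded below. The chain can follow a bounded number of such balls, spaced at most $\delta_0/2$ apart, along the segment from $\tau$ to any target. This gives the bound. Only finitely many words are involved, so the constants are uniform.

It follows that $P_c^T(\tau,\cdot)\ge(1-1/D)\,\nu_c$ for some $T=O(\ln D)$.

*5. Comparison.* Draw $\theta$ from $\Pi$ and perform $T$ moves at each cell of $\Gamma$ in turn. The result again has law $\Pi$.

Suppose the starting point lies in $\mathcal R$. At most $4jT$ cells ever change, and at most $k+j$ cells are barred from serving as partners. Given the whole past and an allowed proposed shift, the acceptance probability therefore differs from $v(\delta)^3$ by at most

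$$\varepsilon_1=\eta+(4jT+k+j)/D.$$

Since $v\ge v_0$ and the waiting probability is at least $1/2$, the conditional law of the next type at $c$ is at least $(1-C\varepsilon_1)P_c(\theta(c),\cdot)$. Moves at $c$ do not alter the other cells of $\Gamma$. So the final types on $\Gamma$ have law at least

$$(1-C\varepsilon_1)^{jT}(1-1/D)^j\bigotimes_{c\in\Gamma}\nu_c.$$

Integrating over starting points in $\mathcal R$ proves (4). ∎

We also need that $x_t$ and $z_t$ are weakly correlated. Let $\mathcal N$ be the event that, for all $s$ and $y$, the matrix with entries $\theta(s,x,z)(y)-p_s(y)$ has operator norm at most $10\sqrt D$. Hoeffding's inequality on two $1/4$-nets of the unit sphere, each of size at most $9^D$, gives

$$\Pr(\mathcal N^c)\le2|S||Y|\,81^De^{-50D}\le e^{-D}$$

for large $D$. Call $M$ *typical* if all row and column means are within $\eta$ of the corresponding $p_s(y)$ and

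$$\Pr(\mathcal R^c\mid M)\le1/D,\qquad \Pr(\mathcal N^c\mid M)\le e^{-D/2}. \tag{6}$$

By the inequalities of Hoeffding and Markov, $M$ is typical with probability $1-o(1)$.

The *maximal correlation* of $\mu_t$ is the largest correlation between a function of $x_t$ and a function of $z_t$. It equals the second singular value of the matrix $\mu_t(x,z)/\sqrt{\alpha_t(x)\alpha'_t(z)}$. For typical $M$ and $\theta\in\mathcal N$, this matrix is within

$$\rho=\frac{20}{p_0\sqrt D} \tag{7}$$

in operator norm of the rank-one matrix $p_{s_t}(y_t)/\big(D\sqrt{R_t(x)R'_t(z)}\big)$. The maximal correlation is then at most $\rho$.

## 7. Coordination by a Single Message

A message may depend on the sender's actions at all $n$ times. We show that it acts as if it only disclosed a few of them.

Call a set $E$ in a finite product probability space with measure $\alpha$ *spread* if

$$\alpha(E\mid x_I=\xi)\le8^{|I|}\alpha(E)$$

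for all sets $I$ of coordinates and all values $\xi$. Any set can be *split* by the following rule.

> Let $H$ be the part not yet removed. Choose $(I,\xi)$ maximizing $8^{-|I|}\alpha(H\mid x_I=\xi)$, with $I=\emptyset$ permitted and ties broken in a fixed order. Remove the piece $H\cap\{x_I=\xi\}$ and repeat.

By maximality, each piece is spread in the coordinates outside $I$, and its measure in those coordinates satisfies

$$\alpha(H\mid x_I=\xi)\ge8^{|I|}\alpha(H). \tag{8}$$

Write $f=\sum_If^{=I}$ for the orthogonal Efron–Stein decomposition of a function on a product space, and put $f^{=d}=\sum_{|I|=d}f^{=I}$. We use the following case of Theorem 1.5 of Keller, Lifshitz and Marcus (2023).

> There is an absolute constant $C$ with this property. If $E$ is a spread set of measure $a$ in a power of a finite probability space, and $1\le d\le\frac14\log(1/a)$, then $\|1_E^{=d}\|_2^2\le a^2\,(C\log(1/a)/d)^d$.

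The statement extends to unequal factors. Replace each factor by the product of all factors, and let coordinate $t$ be read only through its $t$-th component.

**Proposition 3.** *Let $\mu=\bigotimes_t\mu_t$, where every $\mu_t$ has maximal correlation at most $\rho$. Let $f(x)$ be the indicator of a spread set of measure at least $2^{-k}$, divided by that measure, with $k\ge1$.*

*(a) If $\rho\sqrt k$ is small enough, then $|\mathsf E_\mu[f(x)g(z)]-\mathsf Eg|=O(\rho\sqrt k)$ for all $0\le g\le1$.*

*(b) If $\rho k$ is small enough and $g(z)$ satisfies the same assumptions as $f$, then $|\mathsf E_\mu[f(x)g(z)]-1|=O(\rho k)$.*

**Proof.** We have $\|f^{=d}\|_2^2\le(Ck)^d$ for every $d\ge1$. For $d\le\frac14\log(1/a)$ this is the quoted inequality. For larger $d$ it follows from $\|f\|_2^2=1/a\le e^{4d}$.

Conditional expectation from $x_t$ to $z_t$ fixes constants. It maps mean-zero functions to mean-zero functions and has norm at most $\rho$ on them. Taking tensor products and applying Cauchy–Schwarz gives

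$$|\mathsf E_\mu[fg]-\mathsf Eg|\le\sum_{d\ge1}\rho^d\,\|f^{=d}\|_2\,\|g^{=d}\|_2.$$

Use $\|g^{=d}\|_2\le1$ in (a) and $\|g^{=d}\|_2\le(Ck)^{d/2}$ in (b), and sum the geometric series. ∎

**Proof of Theorem 1(a).** By fixing its random bits, we may assume that the scheme is deterministic. Append the sender's policy to the message, which then has $b'=b+O(\ln D)$ bits. Put $k=b'+\lceil\log_2D\rceil$.

*1. Pieces.* Given $(M,h)$, the sender's input has law $\alpha=\bigotimes_t\alpha_t$. For each message, split the set of inputs that produce it. Stop when the remainder has measure below $2^{-k}$, and call the remainder a leftover piece with no fixed coordinates. If $M$ is not typical, declare each message's whole set a leftover.

For typical $M$, the leftovers have total probability at most $2^{b'-k}\le1/D$. By (8), every other piece fixes a set $J$ of at most $k$ times. On the remaining times it is spread and has measure at least $2^{-k}$.

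The joint policy is a function of the observation $\omega$ consisting of $h$, the piece and $(z_t)_{t\le n}$.

*2. A simpler experiment.* Generate $\theta$, $h$ and the piece as before. Then draw the $z_t$ independently, from $\mu_t(\cdot\mid x_t)$ for $t\in J$ and from $\alpha'_t$ for $t\notin J$.

Condition on $\theta\in\mathcal N$ with typical margins, on $h$, and on a piece that is not a leftover. In both experiments $z_J$ has the same law and is independent of the other $z_t$. By (7) and Proposition 3(a), the laws of those other coordinates differ by $O(\sqrt{k/D})$ in total variation. The value of the scheme therefore changes by $o(1)$. From now on we work in the simpler experiment.

*3. Repeated cells.* For typical margins, every $z_t$ with $t\in J$ has point probabilities at most $2/(p_0D)$. The probability that $\ell+1$ of them coincide is at most

$$k^{\ell+1}\big(2/(p_0D)\big)^\ell=o(1).$$

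*4. The posterior.* By (3), the probability of $\omega$ given $\theta$ is a function of $(M,\omega)$ times

$$\prod_{t\in J}\theta(s_t,x_t,z_t)(y_t).$$

Attach to each cell the word of outcomes it produced at times in $J$. The law of $\theta$ given $(M,\omega)$ is then exactly the law $\Pi$ of Proposition 2. By step 3, with probability $1-o(1)$ every word has length at most $\ell$.

In that case apply (4) to the $|S|$ cells selected by the policy and to $G=1/(1-\beta)-F$. Here $\varepsilon=O(\eta\ln D+k\ln D/D)=o(1)$, so (1) gives

$$\mathsf E[G\mid M,\omega]\ge(1-o(1))\,\Pi(\mathcal R)\Big(\frac1{1-\beta}-W_\ell\Big).$$

Finally, $\mathsf E\,\Pi(\mathcal R)=\Pr(\mathcal R)\to1$. Taking expectations yields $\mathsf EF\le W_\ell+o(1)$. ∎

## 8. Coordination by Conversation

In a conversation, each group can react to what the other has said, and a single split no longer suffices. We refine the protocol after every bit. The refinement is carried out under the product of the two marginals, so that it depends on the environment only through $M$.

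**Proposition 4.** *Let $Q=\alpha\otimes\alpha'$, where $\alpha$ and $\alpha'$ are product measures whose factors have point probabilities at most $a$. For a deterministic protocol of $b'$ bits, the input space can be partitioned into* leaves *on which the transcript is constant. Each leaf has the form*

$$\Lambda=\{u_J\text{ fixed}\}\times E\times E',$$

*where $E$ and $E'$ are spread sets of the two groups' actions at times outside $J$. For every $k\ge1$, with $Q$-probability at least $1-3b'/k-64ak^2$ the leaf is* good*: $|J|\le k$, both sets have measure at least $2^{-k}$, and the joint actions $u_t$ with $t\in J$ are distinct.*

**Proof.** Start with $J=\emptyset$ and both full spaces. After each bit, restrict the speaker's set accordingly and proceed as follows.

1. Split that group's set and pass to the piece containing its input. Let $I$ be the newly fixed times, and add them to $J$.
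2. If $I=\emptyset$, continue with the next bit.
3. Otherwise disclose the other group's actions at the times $I$, and return to step 1 with the roles exchanged.

The procedure terminates, and there are at most $b'+|J|$ splits. Before each new bit and at the end, both sets are spread. Just before a disclosure in step 3, the set of the disclosing group is spread.

For each group take $\log_2$ of the reciprocal measure of its set in its unfixed coordinates, and let $\Delta$ be the sum of the two. Under $Q$, the steps have the following conditional expected effects.

- A bit raises $\Delta$ by its entropy, which is at most $1$.
- A disclosure does not raise $\Delta$. For $x$ drawn from $E$, the mean of $\alpha(E)/\alpha(E\mid x_I)$ is at most $1$, and Jensen's inequality applies.
- A split raises $\Delta+3|J|$ by at most $2$. Let $\sigma$ be the fraction of the set that remained when the input's piece was formed. By (8) the increase is at most $\log_2(1/\sigma)$. Since $\Pr(\sigma\le q)\le q$ for all $q$, this has mean at most $\log_2e<2$.

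Summing gives $\mathsf E[\Delta+3|J|]\le b'+2(b'+\mathsf E|J|)$. Hence $\mathsf E[\Delta+|J|]\le3b'$, and $\Delta+|J|\le k$ except with probability $3b'/k$.

Now number the times of $J$ in the order in which they are fixed, and consider two of the first $k$. Condition on the moment at which the later one is fixed in step 1. One half of its joint action is about to be disclosed from a spread set. If the earlier time belongs to an earlier split, this half equals the known earlier value with probability at most $8a$. If both times belong to the same split, their two disclosed halves agree with probability at most $64a$. A union bound over pairs completes the proof. ∎

**Proof of Theorem 2.** Fix the random bits and append both groups' policies to the transcript, so that $b'=b+O(\ln D)$. Choose $k$ with

$$b'=o(k),\qquad k=o\big(\sqrt D/(\ln D)^{3/2}\big).$$

Fix typical margins $M$ and a history $h$. Given $M$, the history is independent of $\theta$. Apply Proposition 4 to the marginals in (3), for which $a=O(1/D)$. The good leaves have total $Q$-probability $1-o(1)$.

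Let $\Lambda$ be a good leaf. For $\theta\in\mathcal N$, Proposition 3(b) applied to the times outside $J$ gives

$$\Pr(\Lambda\mid\theta,h)\ge\big(1-O(\rho k)\big)\,Q(\Lambda)\prod_{t\in J}L_t(u_t). \tag{9}$$

Define

$$Z(\theta)=\prod_{t\in J}\frac{\theta(s_t,u_t)(y_t)}{p_{s_t}(y_t)}\le p_0^{-k}.$$

Because the margins are typical, the product in (9) is at least $(1-O(k\eta))Z$. Thus, for every $\theta$ with margins $M$,

$$\Pr(\Lambda\mid\theta,h)\ge(1-o(1))\,Q(\Lambda)\big(Z-p_0^{-k}1_{\mathcal N^c}\big). \tag{10}$$

The leaf determines the policy. Let $G=1/(1-\beta)-F$, evaluated at the selected cells. Let $\Gamma$ consist of those cells and the cells $(s_t,u_t)$ with $t\in J$.

Apply Proposition 2 with all words empty to the function $GZ$. Since $|\Gamma|\le k+|S|$, we have $\varepsilon=o(1)$. The cells indexed by $J$ are distinct, so the weight $Z$ turns each of their priors into the posterior of a one-letter word. Using (1) and (6),

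$$\mathsf E[GZ\mid M]\ge(1-o(1))\Big(\frac1{1-\beta}-W_1\Big).$$

Also $p_0^{-k}\Pr(\mathcal N^c\mid M)=o(1)$ by (6). Multiplying (10) by $G$ and integrating therefore gives

$$\mathsf E[G\,1_\Lambda\mid M,h]\ge Q(\Lambda)\Big(\frac1{1-\beta}-W_1-o(1)\Big).$$

Sum over the good leaves, and average over $h$ and typical $M$. All omitted terms are nonnegative, so $\mathsf EF\le W_1+o(1)$. ∎

For testing at distance $1/3$, the same argument establishes the $\sqrt D$ term in the two-way bound conjectured by Andoni, Malkin and Shekel Nosatzki (2019).

**Corollary.** *Let $D$ be even, and let two parties hold the two coordinates of $n$ independent samples from a distribution on $\{1,\ldots,D\}^2$. Suppose a randomized interactive protocol distinguishes, with success probability $2/3$, product distributions from distributions at $\ell_1$-distance at least $1/3$ from every product distribution. Then it uses $\Omega(\sqrt D)$ bits, whatever $n$ is.*

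**Proof.** Fill each $2\times2$ block of a $D\times D$ matrix $\Xi$ with an independent random sign times $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Put $\mu=(1+\Xi)/D^2$.

This distribution has uniform marginals and distance $1$ from the uniform distribution. A product distribution at distance less than $1/3$ from $\mu$ would have both marginals at distance less than $1/3$ from uniform, contradicting the triangle inequality. By the net argument of Section 6, the maximal correlation of $\mu$ is $O(D^{-1/2})$ except with probability $e^{-D}$.

Fix the protocol's random bits, append its answer, and apply Proposition 4 with $Q$ uniform. Require also that the fixed samples of a good leaf lie in distinct blocks. This at most doubles the collision estimate. On such a leaf, $\prod_{t\in J}(1+\Xi(u_t))$ has mean $1$ and is at most $2^k$. As in (9), the probability of the leaf, averaged over $\Xi$, is at least

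$$\big(1-O(k/\sqrt D)\big)\big(1-2^ke^{-D}\big)\,Q(\Lambda).$$

The laws of the transcript under the uniform distribution and under the random $\mu$ therefore differ in total variation by at most $3(b+1)/k+O(k/\sqrt D)+o(1)$. Success requires a distance of at least $1/3$. Taking $k$ to be a small constant times $\sqrt D$ proves the claim. ∎

## 9. Discussion

Lauer and Riedmiller asked whether the influence of teammates can be told apart from the influence of chance. For uniform exploration in the random environments considered here, the answer is quantitative. Without communication, the team can use one trial's worth of evidence about each joint action it selects, and their device of returning to a commonly observed time step extracts all of it. A second trial costs about $N^{1/4}$ bits, however the conversation is organized. With a single message, $\ell$ trials cost about $N^{(\ell-1)/(2\ell)}$ bits. More training data lowers none of these costs.

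The assumptions matter. The values are averages over independently drawn types, with the states and outcomes fixed as $N$ grows. Structured environments may be easier, and so may environments whose rewards identify the joint action. The attaining schemes use the priors to choose their target words. For $m>2$ and $\ell\ge2$ they also use free communication within each half of the team. Agents that may arrange their own exploration can repeat a joint action at will, and the upper bounds do not apply to them.

Whether interaction lowers the thresholds beyond the first remains open. Our one-way estimate has error of order $\sqrt{k/D}$, whereas the interactive estimate has error of order $k/\sqrt D$ and so ends at the first step.
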